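# Subsampling Does Not Remove the Covariance-Estimation Bottleneck: A Tight Lower Bound for DP-SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean of a $d$-dimensional Gaussian with unknown covariance can be estimated privately, to constant Mahalanobis error, from $\tilde O(d/\varepsilon)$ samples. We prove that DP-SGD cannot do this, even with privacy amplification by subsampling. For condition numbers $\kappa$ that are at least quasi-polynomial, it needs $\Omega(d^{3/2}\sqrt{\log\kappa}/\varepsilon)$ samples. This matches, up to a constant, the cost of learning the covariance first. The bound holds for every batch size, noise multiplier, loss, clipping rule and optimizer, and it extends to linear and logistic regression.

The obstacle is not specific to noisy sums. Up to logarithmic factors, the same bound holds when each step runs an *arbitrary* purely private computation on a secret batch of up to $\sqrt d$ records. For larger $\kappa$, a $d^{3/2}$ bound persists up to batches of nearly $d$ records.

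## 1 Introduction

Most private models are trained with DP-SGD [1]. Each step draws a secret random batch, sums its clipped gradients, and adds Gaussian noise. This method is minimax optimal for Lipschitz convex optimization [2], so one may hope that a good enough loss or preconditioner makes it optimal for basic statistical tasks as well. We show that this hope fails for Gaussian mean estimation.

**Background: Covariance-Aware Estimation.** Let $\mathcal G_\kappa$ consist of the distributions $\mathcal N(\mu,\Sigma)$ on $\mathbb R^d$ with $I\preceq\Sigma\preceq\kappa I$ and $\|\mu\|\le\sqrt\kappa$. The error of an estimate is $\|\hat\mu-\mu\|_\Sigma=\|\Sigma^{-1/2}(\hat\mu-\mu)\|$. Kamath, Li, Singhal and Ullman [3] reach constant error by privately whitening the data, using about
$$n=d^{3/2}\sqrt{\log\kappa}/\varepsilon \tag{1}$$
samples. Brown, Gaboardi, Smith, Ullman and Zakynthinou [4] showed that this step can be avoided: $\tilde O(d/\varepsilon)$ samples suffice under approximate differential privacy, for every $\kappa$. Their estimators, and the efficient ones that followed [5, 6], examine the geometry of the whole data set at once. We ask whether general-purpose private algorithms can achieve the same saving.

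**The Role of Subsampling.** Suppose DP-SGD runs for $N$ steps with sampling rate $q$ and noise multiplier $\sigma$. Its amplified privacy parameter is
$$\varepsilon=q\sqrt{N(e^{1/\sigma^2}-1)}. \tag{2}$$
This is its asymptotic Gaussian-DP parameter [7], and its worst-case Rényi divergence of order two is $N\log(1+\varepsilon^2/N)$.

The secrecy of the batches matters in two ways. With public batches the privacy parameter would be about $\varepsilon/\sqrt q$, which can be polynomially larger. Also, the sampling noise of a secret batch has the covariance of the data. Noise of that shape is exactly what the second estimator of [4] uses to beat (1).

**Our Work: A Tight Bound for DP-SGD.** Neither effect helps. We allow the "gradient" in each step to be any bounded vector-valued function of a record, chosen from all earlier outputs with unlimited computation.

**Theorem 1.1 (Informal).** *Let $\varepsilon\le1$ and $\log\kappa\ge\log^8(ndN)$. For all $q$ and $\sigma$, DP-SGD needs*
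$$n\gtrsim d^{3/2}\sqrt{\log\kappa}/\varepsilon$$
*samples to reach constant error on $\mathcal G_\kappa$. This is tight up to a constant. With fewer samples, there is also a Gaussian linear model whose best predictor explains 99% of the variance, while the linear predictor returned by DP-SGD explains at most 1%.*

For the formal statements, including logistic regression, see Theorem 4.1, Lemma 3.2 and Proposition A.1. Gaussian linear regression can be solved privately with $\tilde O(d/\varepsilon)$ samples [8], so DP-SGD loses a factor of about $\sqrt d$ there too. The gap for means does not come from the choice of privacy definition: at quasi-polynomial $\kappa$, the Tukey-depth exponential mechanism uses $\tilde O(d/\varepsilon)$ samples even under pure privacy [9, 4].

**Beyond Noisy Sums.** One might replace the noisy sum by a private median, a private selection, or an outlier filter applied to the batch. Our second result covers all purely private replacements at once.

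**Theorem 1.2 (Informal).** *Suppose each step applies an arbitrary purely private mechanism to a secret batch of expected size $b\le d/\mathrm{polylog}$, and the amplified privacy parameter is $\varepsilon\le1$. If $\log\kappa\ge(1+b^2/d)\,\mathrm{polylog}$, the same tasks need*
$$n\ge\min\{d^{3/2},\,d^2/b\}\cdot\frac{\sqrt{\log\kappa}}{\varepsilon\cdot\mathrm{polylog}}$$
*samples. Here $\mathrm{polylog}$ denotes fixed powers of $\log(ndN)$.*

The formal statement is Theorem 5.1. For mean estimation with $b\le\sqrt d$, it shows that batches are no better than single records, up to logarithmic factors. For $\kappa=2^d$, it gives $n\ge d^{3/2}/\varepsilon$ for all $b\le d/\mathrm{polylog}$.

Our theorems concern Poisson sampling with a fixed rate and noise level. They charge for the whole trajectory, as the standard analysis of DP-SGD does. We leave open whether they hold for polynomial $\kappa$, and whether Theorem 1.2 is tight for $\sqrt d\ll b\ll d$.

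### 1.1 Techniques

**Simulation from a Pilot Sample.** Our data lie near a random subspace, and the unknown parameter is a shift away from that subspace. We simulate the protocol from a random *pilot* of $cd$ records, at a cost of $O(n^2\varepsilon^2/d)$ in KL divergence. The pilot leaves most of the subspace undetermined. The key point is that this cost involves the amplified $\varepsilon$. For DP-SGD we prove it by transporting one Gaussian-smoothed compound Poisson law to another.

**Few Sensitive Directions.** The mean of a bounded function responds to a small shift only if the function has Fourier mass at high frequencies nearly normal to the subspace. For functions that depend on the subspace only through the pilot, this happens in $r$ independent directions with probability $\kappa^{-\Omega(dr)}$. Below the sample size (1), the simulation cost is too small to pay for $r=\Omega(d)$ directions.

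**Expansion over Rounds.** The likelihood of the transcript, as a function of one record, depends on all the other records, and those determine the subspace. So the Fourier argument does not apply to it directly. We expand it into terms that each involve only logarithmically many rounds. We then approximate each term by features that depend on the transcript, the pilot, and few other records. It follows that the likelihood is almost constant along most directions of the shift.

### 1.2 Additional Related Work

**Private Estimation.** Private Gaussian covariance estimation requires $\Omega(d^{3/2})$ samples [10]. This implies nothing about means, as [4] shows. Gaucher et al. [11] use a random-subspace prior for Euclidean lower bounds, and show that finite Mahalanobis error needs about $d$ samples. Their bounds apply to all private algorithms. For regression, DP-SGD is known to reach nearly linear dependence on $d$ at the price of polynomial dependence on $\kappa$ [12]. Brown et al. [13] remove that price with a different efficient algorithm. Chen et al. [14] characterize ill-conditioned private regression up to factors polynomial in $d$.

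**Restricted Private Algorithms.** Kasiviswanathan et al. [15] separated local from central privacy using parities. Duchi and Rogers [16] proved lower bounds for interactive local protocols on product distributions. Neither argument treats repeated secret subsampling of a fixed data set.

**Borrowed Ideas.** We split the score into contributions of individual records, as in the score attack [17]. Averaging Fourier energy over subspaces goes back to Kaufman's work on projections [18]. Comparisons between smoothed Wasserstein and kernel distances appear in [19], and norm bounds for power-series features appear in [20]. The filter in Section 5 is a higher-order jackknife, analyzed by biased Fourier expansion.

### 1.3 Organization

Section 2 defines the two models. Section 3 gives the hard instance and a criterion for failure. Sections 4 and 5 verify the criterion in each model. Appendix A contains the matching upper bound.

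## 2 Preliminaries

The data set is $X=(x_1,\dots,x_n)$, and $X_B$ is the multiset of records with indices in $B$. A *$q$-sample* of a set keeps each element independently with probability $q$. Logarithms are natural.

**Definition 2.1 (Subsampled Protocols).** A protocol has parameters $q\in(0,1]$, $N$ and $\varepsilon_0>0$. In round $t\le N$ it chooses a mechanism $\mathcal M_t$ based on the earlier outputs, draws a secret $q$-sample $B_t\subseteq[n]$, and releases $O_t=\mathcal M_t(X_{B_t})$. Its answer is a function of the transcript $T=(O_1,\dots,O_N)$. We write $b=nq$.

* In a **DP-SGD protocol**, $O_t=\sum_{l\in B_t}\phi_t(x_l)+\mathcal N(0,I)$. Here $\phi_t$ is any measurable map into a Euclidean space with $\|\phi_t\|\le\varepsilon_0$. The *cost* $\varepsilon$ is given by (2) with $\sigma=1/\varepsilon_0$.
* In a **black-box protocol**, $\varepsilon_0\le1$, and $\mathcal M_t$ is any mechanism whose output density changes by a factor of at most $e^{\varepsilon_0}$ when a record is added or removed. The *cost* is $\varepsilon=q\varepsilon_0\sqrt N$.

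Our lower bounds hold under a fixed prior. We may therefore fix any coins used to choose the mechanisms or the answer. We use the following standard facts.

* **(F1)** For every event $E$, $P(E)\le(\mathrm{KL}(P\|Q)+1)/\log(1/Q(E))$.
* **(F2)** For smooth $f$ and $G\sim\mathcal N(a,\varsigma^2I)$, $\mathbb E|f(G)-\mathbb Ef(G)|\le2\varsigma\,\mathbb E\|\nabla f(G)\|$ [21]. Among balls of a given radius, the one centered at $a$ is the most likely to contain $G$.
* **(F3)** By convexity, $\mathrm{KL}(\nu*\mathcal N(0,\tau I)\,\|\,\nu'*\mathcal N(0,\tau I))\le W_2^2(\nu,\nu')/(2\tau)$. If a weakly continuous curve $(\nu_\lambda)_{\lambda\in[0,1]}$ solves the continuity equation with velocities of $L^2(\nu_\lambda)$-norm at most $v$, then $W_2(\nu_0,\nu_1)\le v$ [22, Theorem 8.3.1].
* **(F4)** If $V_l$ are independent centered vectors with $\|V_l\|\le a$ and $\sum_l\mathbb E\|V_l\|^2\le v$, then $\Pr[\|\sum_lV_l\|\ge z]\le2\exp(-z^2/(2v+2az))$ [23].
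* **(F5)** If $|\log(dP/dQ)|\le a$, then $\mathbb E_Q(dP/dQ)^2\le e^{a^2}$ [24].

## 3 A Criterion for Failure

Fix constants $s\ge1$ and $\gamma\in(0,1/4)$. The constants $c,C$ may depend on them. We take $d$ sufficiently large, and $o(\cdot)$ refers to $d\to\infty$. Throughout, we set
$$\Lambda=\log(ndN),\qquad j=\lceil\Lambda\rceil,$$
and assume $\varepsilon\le1$ and $\log\kappa\ge\Lambda^8$.

### 3.1 The Hard Instance

Let $m=\lfloor d/25\rfloor$, $k=d-m$ and $L=\kappa^{1/3}$. Draw $A\in\mathbb R^{m\times k}$ with independent $\mathcal N(0,L^2)$ entries, and draw $\theta\sim\mathcal N(0,\frac{s^2}{m}I_m)$. The records are i.i.d. from the law $P_{A,\theta}$ of
$$x=(u,v,y),\qquad v=Au+y\theta+\xi .$$
Here $u\sim\mathcal N(0,I_k)$, $\xi\sim\mathcal N(0,I_m)$ and $y$ are independent. The label $y$ is constantly $1$, or standard Gaussian, or a uniform sign.

**Definition 3.1.** A protocol *misses $\theta$* if every function $\hat\theta$ of $(T,A)$ satisfies
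$$\Pr\big[\|\hat\theta-\theta\|^2\le(1-3\gamma)s^2\big]\le0.03 .$$

**Lemma 3.2.** *Suppose a protocol misses $\theta$. After a fixed rescaling of coordinates, there is an instance with $I\preceq\mathrm{Cov}(u,v)\preceq\kappa I$ on which the following holds with probability at least $0.9$. In (b) and (c), take $s=11$ and $\gamma=10^{-5}$.*

*(a) For $y\equiv1$, the instance lies in $\mathcal G_\kappa$, and the protocol's Mahalanobis error is at least $s/2$.*

*(b) For Gaussian $y$, the instance is a Gaussian linear model with optimal squared loss at most $0.01$. The protocol's linear predictor has loss at least $0.99$.*

*(c) For $y=\pm1$, the instance is a logistic model with Bayes error at most $0.01$. The protocol's halfspace has error at least $0.47$.*

*Proof.* Put $a=3L\sqrt d$. With probability $1-o(1)$, we have $\|A\|\le a$ and $\|\theta\|^2\in[(1-\gamma)s^2,(1+\gamma)s^2]$. Rescale $(u,v)$ to $2(au,v)$. The map $(u,z)\mapsto2(au,Au+z)$ then has singular values in $[1,4a]$, which gives the bounds on the mean and covariance. The losses are invariant under rescaling, so we compute them in the original coordinates.

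For (a), $\|\hat\mu-\mu\|_\Sigma^2=\|\hat\mu_1\|^2+\|\hat\mu_2-A\hat\mu_1-\theta\|^2$. Take $\hat\theta=\hat\mu_2-A\hat\mu_1$.

For (b) and (c), write the coefficient of $v$ in the answer as $\lambda e$, with $\|e\|=1$. Apply Definition 3.1 to both $\hat\theta=\pm2\sqrt\gamma\,se$. With probability at least $0.94-o(1)$, this gives $|\langle e,\theta\rangle|\le2\sqrt\gamma\,s\le0.07$.

The protocol's linear score equals $\lambda\langle e,\theta\rangle y$ plus an independent Gaussian of variance at least $\lambda^2$. So its squared loss is at least $1/(1+\langle e,\theta\rangle^2)$, and its classification error is at least $\Pr[\mathcal N(0,1)>|\langle e,\theta\rangle|]$. The optimal values are the same expressions with $\|\theta\|$ in place of $|\langle e,\theta\rangle|$. Averaging over $(A,\theta)$ yields a fixed instance. ∎

### 3.2 Flat Likelihoods

The *pilot* is a $p$-sample $Z\subseteq[n]$, independent of the data and the protocol, together with its records. We take
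$$p=\min\{1,\ \gamma m/(100s^2n)\}.$$
We generate $Z$ as a union of $j$ independent $\rho$-samples $Z^1,\dots,Z^j$, so $\rho\ge p/j$. These sets count as part of the pilot. Let $V$ denote $A$ together with the pilot.

Let $\mathbb P_i$ be the experiment in which record $i$ is drawn but never placed in a batch. The real experiment has density
$$g(x_i)=\prod_{t\le N}\big(1+q\psi_t(x_i)\big)$$
with respect to $\mathbb P_i$, where $\psi_t$ is defined as follows.

* For DP-SGD, we record the sets $B_t\setminus\{i\}$ as part of both experiments. Put $G_t=O_t-\sum_{l\in B_t\setminus\{i\}}\phi_t(x_l)$ and
$$\psi_t(x)=\exp\big(\langle G_t,\phi_t(x)\rangle-\tfrac12\|\phi_t(x)\|^2\big)-1 .$$
* For black-box protocols, let $\pi_t$ be the output density of $\mathcal M_t$, and let $B$ be a $q$-sample of $[n]\setminus\{i\}$. Put
$$\psi_t(x)=\frac{\mathbb E_B\,\pi_t(O_t\mid X_B+x)}{\mathbb E_B\,\pi_t(O_t\mid X_B)}-1 .$$

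Under $\mathbb P_i$, given $A$, $\theta$, $X$ and the pilot, the variables $q\psi_t(x_i)$ are martingale differences. In both models their conditional variances are at most $3\varepsilon^2/N\le3/N$.

For $S\subseteq[N]$ write $\psi_S=\prod_{t\in S}\psi_t$. For a function $f$ of one record, define
$$\mathcal Df=\mathbb E_{x\sim P_{A,\theta}}\big[y\xi\,f(x)\,\mathbf 1\{\|v\|\le L^2\}\big].$$
The coordinates of $y\xi$ are orthonormal, so
$$\|\mathcal Df\|\le\|f\|_{L^2(P_{A,\theta})}. \tag{3}$$

**Proposition 3.3.** *Let $\mathcal E$ be an event and $\Pi$ an orthogonal projection of rank at least $(1-\gamma)m$, both determined by $(T,V)$. Suppose that $\Pr[\mathcal E]\ge0.99$, and that for all $i$ and all $1\le|S|\le j$,*
$$\mathbb E_i\big[\mathbf 1_{\mathcal E}\,\mathbf 1\{i\notin Z\}\,\|\Pi\mathcal D\psi_S\|\big]\le e^{-2\Lambda^2}. \tag{4}$$
*Then the protocol misses $\theta$.*

*Proof.* Let $\ell(\theta)$ be the density of $T$ given $(V,\theta)$. Differentiating the Gaussian densities of the records outside the pilot gives
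$$\nabla\log\ell=\sum_{i\notin Z}\mathbb E[y_i\xi_i\mid T,V,\theta].$$
Jensen's inequality, a change of measure to $\mathbb P_i$, and $\mathbb E[y\xi]=0$ give
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\Pi\nabla\log\ell\|\big]\le\sum_i\mathbb E_i\Big[\mathbf 1_{\mathcal E}\mathbf 1\{i\notin Z\}\,\big\|\Pi\,\mathbb E_x[y\xi(g(x)-1)]\big\|\Big]. \tag{5}$$

We have $\mathbb E_i[g(x_i)^2\mid X]\le e^3$ and $\Pr[\|v\|>L^2]\le Cd^2/L^2$. Inserting the indicator of $\|v\|\le L^2$ therefore changes each summand by at most $Cd/L$.

Next expand $g=\sum_le_l$, where $e_l=\sum_{|S|=l}q^l\psi_S$. Let $e_l(t)$ be the same sum restricted to $S\subseteq[t]$. Then $e_l(t)=\sum_{t'\le t}e_{l-1}(t'-1)\,q\psi_{t'}$. Orthogonality of martingale differences and induction give $\mathbb E_ie_l(t)^2\le(3/N)^l\binom tl$. Hence
$$\Big\|\sum_{l>j}e_l\Big\|_2\le\sum_{l>j}\sqrt{3^l/l!}\le e^{-2\Lambda}.$$
There are at most $e^{\Lambda j}$ sets $S$ with $|S|\le j$. By (3) and (4), the right side of (5) is at most
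$$n\big(Cd/L+e^{-2\Lambda}+e^{\Lambda j-2\Lambda^2}\big)=o(1).$$

Given $V$, the vector $\theta$ is Gaussian with covariance $\varsigma^2I$, where $\varsigma^{-2}=m/s^2+\sum_{l\in Z}y_l^2$. By Markov's inequality, $\varsigma^2\ge s^2/((1+\gamma)m)$ with probability at least $0.99$.

For each $(T,V)\in\mathcal E$, replace $\ell$ by its Gaussian average over $\Pi\theta$. This preserves the law of $(T,V)$. By (F2) and (5), it changes the joint law by $o(1)$ in total variation. Under the new law, on $\mathcal E$, the vector $\Pi\theta$ is Gaussian with covariance $\varsigma^2\Pi$ given $(T,V)$. So the probability in Definition 3.1 is at most
$$0.02+o(1)+\Pr\big[\chi^2_{\lceil(1-\gamma)m\rceil}\le(1-2\gamma)m\big]\le0.03 .\qquad∎$$

If $p=1$, condition (4) is vacuous. From now on we assume $p<1$, so that $pn=\Theta(d)$.

### 3.3 Few Directions Are Sensitive

A protocol has *simulation cost* $\mathcal I$ if some rule $Q$ generates a transcript from the pilot alone and satisfies $\mathbb E\,\mathrm{KL}(P_{T\mid X}\|Q_{T\mid\text{pilot}})\le\mathcal I$.

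A *feature map of order $h$* is a measurable map $x\mapsto\Phi_R(x)$ into the unit ball of a separable complex Hilbert space. It may depend on $T$, on the pilot, and on a tuple $R$ of $h$ further records, but not otherwise on $A$ or $\theta$.

**Proposition 3.4.** *Consider a protocol with simulation cost $\mathcal I$, a feature map of order $h\ge0$, and an integer $1\le r\le\gamma m$ with $rh\le k/4$. There are an event $\mathcal E$, a projection $\Pi$ of rank at least $m-r$, and a function $\omega(R)\ge0$, all determined by $(T,V)$, such that:*

1. $\Pr[\mathcal E^c]\le0.001+16(\mathcal I+1)/(kr\log L)$.
2. *On $\mathcal E$, the mean of $\omega(R)$ over $R\sim P_{A,0}^{\otimes h}$ is at most $L^{-k/16}$.*
3. *For every $\theta$, every $R$, and every real-valued function $f=\langle a,\Phi_R\rangle$,*
$$\|\Pi\mathcal Df\|\le CL^{-1/2}\sup|f|+\|a\|\sqrt{\omega(R)} .$$

*Proof.* Regard $\Phi_R(u,v,\cdot)$ as one vector in the Hilbert space of square-integrable functions of $y$. Define
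$$F_R(z)=\mathbb E_u\big[\Phi_R(u,Au+z,\cdot)\,\mathbf 1\{\|Au+z\|\le L^2\}\big],\qquad \hat F_R(w)=\int F_R(z)e^{-\mathrm i\langle w,z\rangle}dz .$$
Let $\lambda_R$ be the finite measure $\|\hat F_R(w)\|^2dw$, and let $\lambda$ be its average over $R\sim P_{A,0}^{\otimes h}$.

Put $\delta=L^{-1/2}$. Let $\mathcal E$ be the event that some subspace $W$ of dimension less than $r$ satisfies
$$\lambda\{w:\mathrm{dist}(w,W)>\delta\}<L^{-k/16}.$$
The left side is continuous in $W$, so we can choose $W$ measurably from a countable dense family. Off $\mathcal E$, take $W=\{0\}$. Let $\Pi$ project onto $W^\perp$, and let $\omega(R)=\lambda_R\{w:\mathrm{dist}(w,W)>\delta\}$. Item 2 holds by definition.

*Item 1.* Let $\Gamma$ be the set of tuples $(w_1,\dots,w_r)$ whose Gram determinant is at least $\delta^{2r}$. Off $\mathcal E$, integrating one vector at a time gives
$$\lambda^{\otimes r}(\Gamma)\ge L^{-kr/16}. \tag{6}$$

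Now generate $T$ by $Q$, and suppose $|Z|\le k/4$. Draw $R_1,\dots,R_r$ independently from $P_{A,0}^{\otimes h}$. Then $\lambda^{\otimes r}$ is the mean of $\lambda_{R_1}\otimes\dots\otimes\lambda_{R_r}$.

Let $U$ be the span of the $u$-parts of these records and of the pilot. Then $k'=\dim U^\perp\ge k/2$. Condition on $\theta$, the pilot, the tuples $R_l$, the restriction of $A$ to $U$, and $T$. The maps $\Phi_{R_l}$ are now fixed, while the restriction $A_2$ of $A$ to $U^\perp$ still has independent $\mathcal N(0,L^2)$ entries.

Split $u=u_1+u_2$ along $U\oplus U^\perp$, and let $\varphi$ be the standard Gaussian density on $U^\perp$. Put
$$\Psi_{l,u_1}(u_2,v)=\varphi(u_2)\,\Phi_{R_l}(u,v,\cdot)\,\mathbf 1\{\|v\|\le L^2\}.$$
Substituting $v=Au+z$ gives
$$\hat F_{R_l}(w)=\mathbb E_{u_1}\big[e^{\mathrm i\langle w,Au_1\rangle}\hat\Psi_{l,u_1}(-A_2^Tw,w)\big].$$
Thus $\|\hat F_{R_l}(w)\|^2\le\Theta_l(-A_2^Tw,w)$, where $\Theta_l=\mathbb E_{u_1}\|\hat\Psi_{l,u_1}\|^2$. By Plancherel's theorem,
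$$\int\Theta_l\le(2\pi)^{k'+m}(4\pi)^{-k'/2}(2L^2)^m\le\pi^{k'/2}L^{3m}.$$

For a tuple in $\Gamma$, the Gaussian matrix $(A_2^Tw_1,\dots,A_2^Tw_r)$ has density at most $(2\pi L^2\delta^2)^{-k'r/2}$. Since $k\ge24m$,
$$\mathbb E_{A_2}\big[(\lambda_{R_1}\otimes\dots\otimes\lambda_{R_r})(\Gamma)\big]\le\big(L^{-k'/2+3m}\big)^r\le L^{-kr/8}.$$
By (6) and Markov's inequality, the event $\mathcal E^c\cap\{|Z|\le k/4\}$ has probability at most $L^{-kr/16}$ under $Q$. Now apply (F1), and use $\Pr[|Z|>k/4]\le4pn/k\le0.001$.

*Item 3.* Fix a unit vector $e\perp W$. Let
$$f_y(z)=\mathbb E_u\big[f(u,Au+z,y)\,\mathbf 1\{\|Au+z\|\le L^2\}\big].$$
Then $\langle e,\mathcal Df\rangle=\mathbb E[y\langle e,\xi\rangle f_y(y\theta+\xi)]$.

Choose a Schwartz function $\eta$ on $\mathbb R$ with $0\le\hat\eta\le1$, with $\hat\eta=1$ on $[-\delta,\delta]$, and with $\|\eta'\|_1\le C\delta$. Let $\bar f_y$ be the convolution of $f_y$ with $\eta$ along $e$. Gaussian integration by parts bounds the contribution of $\bar f_y$ by $\sup|\partial_e\bar f_y|\le C\delta\sup|f|$.

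By Cauchy–Schwarz, the remainder contributes at most $(\mathbb E_y\int|f_y-\bar f_y|^2dz)^{1/2}$, because the density of $\xi$ is at most one. Its Fourier transform is bounded by $|\hat f_y|$ and vanishes unless $|\langle w,e\rangle|>\delta$. All such $w$ satisfy $\mathrm{dist}(w,W)>\delta$. By Plancherel's theorem, this contribution is at most $\|a\|\sqrt{\omega(R)}$. ∎

## 4 Lower Bound for DP-SGD

**Theorem 4.1.** *For every $s$ and $\gamma$ there is $c_0>0$ such that the following holds for large $d$. A DP-SGD protocol of cost $\varepsilon\le1$ misses $\theta$ whenever $\log\kappa\ge\Lambda^8$ and*
$$n\le c_0\,d^{3/2}\sqrt{\log\kappa}/\varepsilon .$$

We first bound the simulation cost, and then build a feature map of order zero.

### 4.1 Simulation Analysis

**Lemma 4.2.** *A DP-SGD protocol has simulation cost at most $Cn\varepsilon^2/p=O(n^2\varepsilon^2/d)$.*

*Proof.* The simulator forms each batch from an independent $\mathrm{Poisson}(q/p)$ number of copies of each pilot record. In the real experiment, $Z$ is independent of $(X,T)$. By the chain rule, it suffices to fix $X$ and the history, and to bound the divergence of one round on average over $Z$.

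Write $\phi_l=\phi_t(x_l)$, $\tau=1/(2+\varepsilon_0^2)$ and $\alpha_l=q(\mathbf 1\{l\in Z\}/p-1)$. For $\lambda\in[0,1]$, let $\nu_\lambda$ be the law of
$$Y_\lambda=\sum_l\mathrm{Poisson}(q+\lambda\alpha_l)\,\phi_l+\sqrt{1-\tau}\,G,\qquad G\sim\mathcal N(0,I),$$
with all variables independent. Let $\nu$ be the corresponding law with $\mathrm{Bernoulli}(q)$ coefficients. The real and simulated outputs have laws $\nu*\mathcal N(0,\tau I)$ and $\nu_1*\mathcal N(0,\tau I)$.

Couple a $\mathrm{Bernoulli}(q)$ variable with a $\mathrm{Poisson}(q)$ variable so that the former equals one whenever the latter is positive. Their difference has mean zero and variance $q^2$. Thus $W_2^2(\nu,\nu_0)\le nq^2\varepsilon_0^2$.

For a smooth test function $f$,
$$\frac d{d\lambda}\mathbb Ef(Y_\lambda)=\sum_l\alpha_l\,\mathbb E[f(Y_\lambda+\phi_l)-f(Y_\lambda)]=\mathbb E\langle H(G),\nabla f(Y_\lambda)\rangle,$$
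where
$$H(G)=\sum_l\alpha_l\phi_l\int_0^1\exp\Big(\frac{z\langle G,\phi_l\rangle}{\sqrt{1-\tau}}-\frac{z^2\|\phi_l\|^2}{2(1-\tau)}\Big)dz .$$
The second equality integrates $\nabla f$ along the segment and absorbs the shift $z\phi_l$ into $G$. So $\nu_\lambda$ solves the continuity equation with velocity $\mathbb E[H(G)\mid Y_\lambda]$. By (F3), $W_2^2(\nu_0,\nu_1)\le\mathbb E_G\|H(G)\|^2$.

The $\alpha_l$ are independent and centered, with variance at most $q^2/p$. Setting $a=\varepsilon_0^2/(1-\tau)$, we get
$$\mathbb E_Z\mathbb E_G\|H\|^2\le\frac{nq^2}p\,a\int_0^1\!\!\int_0^1e^{zz'a}\,dz\,dz'=\frac{nq^2}p\sum_{l\ge1}\frac{a^l}{l\cdot l!}.$$
This also bounds $W_2^2(\nu,\nu_0)$. We have $1/\tau\le2+a$, and
$$(2+a)\sum_{l\ge1}\frac{a^l}{l\cdot l!}\le4(e^a-1)\le C(e^{\varepsilon_0^2}-1),$$
because $a\le\min\{2\varepsilon_0^2,\varepsilon_0^2+1\}$. By (F3), one round costs at most $Cnq^2(e^{\varepsilon_0^2}-1)/p$. Summing over rounds proves the lemma. ∎

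### 4.2 Likelihood Analysis

**Lemma 4.3.** *For every integer $M\ge1$ there is a real function $E_M(z)=\sum_{|l|\le M}a_le^{\mathrm ilz/M}$ with $\sum_l|a_l|\le e^{2M}$ and $|e^z-E_M(z)|\le2e^{5|z|-M}$ for all real $z$.*

*Proof.* The series $\exp(M\arcsin w)=\sum_lc_lw^l$ has nonnegative coefficients with sum $e^{\pi M/2}$. Take $E_M(z)=\sum_{l<M}c_l\sin^l(z/M)$. For $|z|\le M$, the error is at most
$$e^{\pi M/2}(|z|/M)^M\le(5|z|/M)^M\le e^{5|z|-M}.$$
For $|z|>M$, it is at most $e^{|z|}+e^{2M}\le2e^{5|z|-M}$. ∎

*Proof of Theorem 4.1.* If $q<e^{-\Lambda}$, all batches are empty with probability at least $1-1/d$. The transcript is then nearly independent of $\theta$, and the claim follows from (F2). Otherwise (2) gives $e^{\varepsilon_0^2}-1\le e^{2\Lambda}$, so $\varepsilon_0^2\le3\Lambda$. We verify (4), working under $\mathbb P_i$ with $i\notin Z$.

*Approximating $\psi_S$.* Write $\psi_t=e^{z_t}-1$ and take $M=\lceil4\Lambda^2\rceil$. Define
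$$f_S=\prod_{t\in S}\big(E_M(z_t)-1\big),\qquad\text{so that}\quad\sup|f_S|\le e^{9\Lambda^3}.$$
Given the data and the past, $z_t(x_i)$ has law $\mathcal N(-a/2,a)$ for some $a\le3\Lambda$. By Lemma 4.3, each factor has conditional $L^2$ error at most $3e^{84\Lambda-M}$. Both the true and the approximate factor have conditional $L^2$ norm at most $2e^\Lambda$. Replacing one factor at a time gives
$$\|\psi_S(x_i)-f_S(x_i)\|_2\le e^{-2.5\Lambda^2}. \tag{7}$$
Similarly, $\|\psi_S(x_i)\|_2\le e^{\Lambda j}$.

*Centering at the pilot.* Put
$$\bar S_t=\frac qp\sum_{l\in Z}\phi_t(x_l),\qquad\Delta_t=\sum_{l\in B_t}\phi_t(x_l)-\bar S_t .$$
Then $z_t(x)=a_t(x)-\langle\Delta_t,\phi_t(x)\rangle$, where
$$a_t(x)=\langle O_t-\bar S_t,\phi_t(x)\rangle-\tfrac12\|\phi_t(x)\|^2$$
depends only on $T$ and the pilot.

Given $X$ and the earlier outputs, $\Delta_t$ is a sum of independent centered vectors. Since $q\varepsilon_0\le\varepsilon$, their total variance is at most $n\varepsilon_0^2(q+q^2/p)\le Cd^2\log\kappa$. Each has norm at most $\varepsilon_0\max\{1,q/p\}\le C\sqrt{d\log\kappa}$. By (F4), except with probability $e^{-8\Lambda^2}$,
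$$\|\Delta_t\|\le D:=C\Lambda^2d\sqrt{\log\kappa}\quad\text{for all }t\in S. \tag{8}$$
This event does not involve $x_i$.

*The feature map.* Let $\phi_S$ be the concatenation of the $\phi_t$ for $t\in S$. The vector
$$\Xi_S(x)=e^{-j\varepsilon_0D/2}\bigoplus_{l\ge0}\frac{\big(\sqrt{D/\varepsilon_0}\,\phi_S(x)\big)^{\otimes l}}{\sqrt{l!}}$$
has norm at most one. If $\|w\|\le\sqrt jD$, the exponential series writes $e^{-\mathrm i\langle w,\phi_S(x)\rangle}$ as a linear functional of $\Xi_S(x)$ with norm at most $e^{j\varepsilon_0D}$.

Let $\Phi$ be the normalized direct sum of the vectors
$$\exp\Big(\mathrm i\sum_{t\in S}l_ta_t(x)/M\Big)\,\Xi_S(x)$$
over all $|S|\le j$ and all integers $|l_t|\le M$. There are at most $e^{2\Lambda^2}$ summands. This is a feature map of order zero, and it does not depend on $i$. On the event (8), expanding the product that defines $f_S$ gives $f_S=\langle a,\Phi\rangle$ with
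$$\log\|a\|\le C\Lambda^3+j\varepsilon_0D\le C\Lambda^{3.5}d\sqrt{\log\kappa}=o(k\log L).$$

*Conclusion.* Apply Proposition 3.4 with $h=0$ and $r=\lfloor\gamma m\rfloor$. By Lemma 4.2, $\mathcal I\le Cc_0^2d^2\log\kappa$. Hence $\Pr[\mathcal E]\ge0.99$ for small $c_0$. On $\mathcal E$ and (8),
$$\|\Pi\mathcal Df_S\|\le CL^{-1/2}e^{9\Lambda^3}+L^{-k/32+o(k)}\le e^{-3\Lambda^2}.$$
By (3) and (7), replacing $f_S$ by $\psi_S$ adds at most $e^{-2.5\Lambda^2}$ in expectation. By (3) and Cauchy–Schwarz, the failure of (8) contributes at most $e^{\Lambda j-4\Lambda^2}$. So (4) holds, and Proposition 3.3 completes the proof. ∎

## 5 Lower Bound for Arbitrary Mechanisms on Small Batches

**Theorem 5.1.** *Let $\beta=1+b^2/d$. For every $s$ and $\gamma$ and all large $d$, a black-box protocol of cost $\varepsilon\le1$ misses $\theta$ whenever*
$$\beta\Lambda^4\le d,\qquad\log\kappa\ge\beta\Lambda^8,\qquad n\le\frac{d^{3/2}\sqrt{\log\kappa}}{\varepsilon\Lambda^2\sqrt\beta}.$$

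The first condition gives $b\le d/\Lambda^2$, and hence $q\le\rho/8$. There is no additive structure to use here. Instead, we show that an average over all batches can be computed accurately from the pilot, by examining a few other records at a time.

### 5.1 Extrapolating from the Pilot

Let $f$ be a positive function on the subsets of a set of size at most $n$. Suppose $\log f$ changes by at most $\varepsilon_0\le1$ when one element is added. For $\varrho\in[q,1]$, let $f_\varrho(Y)$ be the mean of $f$ on a $(q/\varrho)$-sample of $Y$. Let $F$ be the mean of $f$ on a $q$-sample of the whole set. If $Y$ is a $\varrho$-sample, then $\mathbb Ef_\varrho(Y)=F$.

**Lemma 5.2.** *Let $Y$ be a $\varrho$-sample, and put $\zeta=nq^2\varepsilon_0^2/\varrho$.*

*(a) We have $\log F-\mathbb E\log f_\varrho(Y)\le C\zeta$ and $\mathbb Ef_\varrho(Y)^2\le F^2e^{C\zeta}$.*

*(b) Suppose $\varrho\ge8q$, and let $K\ge1$ be an integer. There are coefficients $c_J(Y)$, independent of $f$, with $\sum_J|c_J|\le(2n+1)^K$ and*
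$$\mathbb E\Big(F-\sum_{|J|\le K}c_J(Y)\,f_\varrho(Y\triangle J)\Big)^2\le2^{-K}F^2e^{C\zeta}.$$

*Proof.* (a) Adding an element to $Y$ changes $\log f_\varrho$ by at most $a=2q\varepsilon_0/\varrho\le2$. The Doob martingale of $\log f_\varrho(Y)$ therefore has increments bounded by $2$, with conditional variances at most $\varrho a^2$. For $\lambda\in\{1,2\}$, this gives
$$\mathbb E\exp\big(\lambda(\log f_\varrho-\mathbb E\log f_\varrho)\big)\le e^{Cn\varrho a^2}.$$
The case $\lambda=1$ is the first claim. The case $\lambda=2$, together with $\mathbb E\log f_\varrho\le\log F$, gives the second.

(b) Expand $f(B)=\sum_J\hat f_J\prod_{l\in J}(\mathbf 1\{l\in B\}-q)$. Then
$$f_\varrho(Y)=\sum_J\hat f_J\,(q/\varrho)^{|J|}\prod_{l\in J}(\mathbf 1\{l\in Y\}-\varrho).$$
Its part of degree $e$ has squared norm
$$w_e(\varrho)=\big(q^2(1-\varrho)/\varrho\big)^e\sum_{|J|=e}\hat f_J^2 .$$
Since $w_e(\varrho/8)\ge8^ew_e(\varrho)$, part (a) at rate $\varrho/8$ gives $\sum_e8^ew_e(\varrho)\le F^2e^{C\zeta}$.

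Let $\mathcal L=\sum_l(\mathrm{Id}-\mathbb E_l)$, where $\mathbb E_l$ averages over the membership of $l$ in $Y$. Put $\mathcal K=\prod_{a=1}^K(\mathrm{Id}-\mathcal L/a)$. This operator fixes constants and annihilates degrees $1,\dots,K$. It multiplies degree $e>K$ by $\pm\binom{e-1}K$, which has absolute value at most $2^e$. Therefore
$$\mathbb E(\mathcal Kf_\varrho-F)^2\le\sum_{e>K}4^ew_e(\varrho)\le2^{-K}F^2e^{C\zeta}.$$
Each factor of $\mathcal K$ changes at most one membership and has total coefficient mass at most $2n+1$. So $\mathcal Kf_\varrho$ has the stated form. ∎

### 5.2 Proof of Theorem 5.1

*Simulation.* The simulator runs the protocol on $(q/p)$-samples of the pilot. Apply Lemma 5.2(a) to $f(B)=\pi_t(o\mid X_B)$ for each output $o$, and sum over rounds by the chain rule. This gives
$$\mathcal I\le Cn\varepsilon^2/p\le\frac{Cd^2\log\kappa}{\beta\Lambda^4}.$$

*The feature map.* Put $K=\lceil10\beta\Lambda^2\rceil$ and $h=jK$. Let $R$ be a tuple of $h$ records. Call a multiset *admissible* if it arises from some $X_{Z^a}$ by adding or removing at most $K$ pilot records and adding at most $K$ records of $R$. For a round $t$ and an admissible multiset, let $B$ be a $(q/\rho)$-sample of that multiset, and define
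$$\chi(x)=\frac{\mathbb E_B\,\pi_t(O_t\mid B+x)}{\mathbb E_B\,\pi_t(O_t\mid B)}\in[1/e,e].$$
Let $\Phi_R$ list all products of at most $j$ such functions, scaled to lie in the unit ball. There are at most $e^{Ch\Lambda}$ products, so each is a functional of $\Phi_R$ with norm at most $e^{Ch\Lambda}$.

Apply Proposition 3.4 with $r=\lfloor k/(4h)\rfloor$. For large $d$, we have $1\le r\le\gamma m$ and $r\ge cd/(\beta\Lambda^3)$. Hence $\Pr[\mathcal E^c]\le0.001+O(1/\Lambda)\le0.01$. It remains to verify (4), again under $\mathbb P_i$ with $i\notin Z$.

*Approximating $\psi_S$.* Assign distinct sets $Z^{a(t)}$ to the rounds $t\in S$. For $B\subseteq[n]\setminus\{i\}$, put
$$f^t(B)=\pi_t(O_t\mid X_B),\qquad f^{t,x}(B)=\pi_t(O_t\mid X_B+x).$$
Let $F_t$ be the mean of $f^t$ on a $q$-sample. Define
$$\tilde\psi_t(x)=\frac1{F_t}\sum_{|J|\le K}c_J(Z^{a(t)})\,f^{t,x}_\rho(Z^{a(t)}\triangle J)-1,\qquad f_S=\prod_{t\in S}\tilde\psi_t .$$
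In Lemma 5.2(b) we have $\zeta\le C\beta\Lambda$. Given $(X,T)$, the errors $\tilde\psi_t(x_i)-\psi_t(x_i)$ therefore have $L^2$ norm at most $e^{-3\Lambda^2}$. They are conditionally independent, and $|\psi_t|\le2$. Thus (7) holds here too.

By Markov's inequality, except with probability $je^{-9\Lambda^2}$,
$$f^t_\rho(Z^{a(t)})\le e^{9\Lambda^2}F_t\quad\text{for all }t\in S. \tag{9}$$
Also, $f^t_\rho(Z^{a(t)}\triangle J)\le e^{2K}f^t_\rho(Z^{a(t)})$. On (9), the function $f_S$ is therefore a linear combination of products of the functions $\chi$, with total coefficient mass at most $e^{Ch\Lambda}$.

Each product uses a tuple of at most $h$ records outside the pilot, none of which is $x_i$. We pad shorter tuples with auxiliary independent draws from $P_{A,0}$.

*From fresh records to actual records.* Item 2 of Proposition 3.4 controls $\omega$ on fresh records, and we need it on these tuples. Except with probability $e^{-9\Lambda^2}$,
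$$\|\theta\|^2\le\Lambda^3\quad\text{and}\quad y_l^2\le\Lambda^3\ \text{ for all }l\ne i. \tag{10}$$

Condition on $Z$, and fix an ordered set $H$ of at most $h$ indices outside $Z\cup\{i\}$. Let $R$ be its padded tuple. Consider the reference experiment in which the records in $H$ are drawn from $P_{A,0}$ and, like $x_i$, never enter a batch. There, item 2 and Markov's inequality show that $\mathcal E\cap\{\omega(R)>L^{-k/32}\}$ has probability at most $L^{-k/32}$.

We bound the second moment of the density of $\mathbb P_i$ with respect to this experiment, restricted to (10). The shifts of the records contribute a factor of at most
$$\exp\Big(\|\theta\|^2\sum_{l\in H}y_l^2\Big)\le e^{h\Lambda^6}.$$
Admitting $H$ to the batches changes the log density of each round by at most $2hq\varepsilon_0$. By (F5), the transcript contributes a factor of at most $e^{4h^2}$.

Both factors are $L^{o(k)}$, because $h\le C\beta\Lambda^3\le Cd/\Lambda$. By Cauchy–Schwarz, the event above intersected with (10) has $\mathbb P_i$-probability at most $L^{-k/64+o(k)}$. There are at most $(n+1)^h=L^{o(1)}$ choices of $H$. Hence, apart from an event of probability $2e^{-9\Lambda^2}$, on $\mathcal E$ we have
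$$\omega(R)\le L^{-k/32}\quad\text{for all these tuples.} \tag{11}$$

*Conclusion.* The events (9) and (11) do not involve $x_i$. When they and $\mathcal E$ hold, apply item 3 of Proposition 3.4 to each product in $f_S$. Since $h\Lambda=o(\log L)$,
$$\|\Pi\mathcal Df_S\|\le e^{Ch\Lambda}\big(L^{-1/2}+L^{-k/64}\big)\le e^{-3\Lambda^2}.$$
When (9) or (11) fails, use $\|\mathcal D\psi_S\|\le2^j$. Together with (3) and (7), this proves (4). Proposition 3.3 completes the proof. ∎

## A The Matching Upper Bound

The algorithm is the recursive preconditioner of [3]. We check that it fits both models without extra logarithmic factors.

**Proposition A.1.** *Let $d$ be large, $\alpha,\varepsilon\le1$ and $\kappa\ge2$. Suppose*
$$C\Big(\frac d{\alpha^2}+\frac d{\alpha\varepsilon}+\frac{d^{3/2}\sqrt{\log\kappa}}\varepsilon\Big)\le n\le e^d .$$
*There are a DP-SGD protocol and a black-box protocol with $b=1$, each with at most $n^2$ rounds and cost at most $\varepsilon$, that reach error $\alpha$ with probability $0.9$ on every distribution in $\mathcal G_\kappa$.*

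*Proof.* In either model, spending $\varepsilon^2/J$ of the squared cost gives the empirical mean of a unit-norm query, with a centered $O(\sqrt J/(n\varepsilon))$-subgaussian error.

For DP-SGD, take $q=1$ and average repeated rounds as needed. For the black-box model, take $q=1/n$ and $\varepsilon_0=1$. Apply the unbiased $\ell_2$ randomizer of [25] to the query value of a uniform member of the batch, or to zero if the batch is empty. Its output is $O(1)$-subgaussian. Average $\lfloor n^2\varepsilon^2/J\rfloor$ rounds, and divide by the probability of a nonempty batch.

Let $\tilde x=(x,1)$ and $M=\mathbb E\tilde x\tilde x^T$, so that $(4\kappa)^{-1}I\preceq M\preceq4\kappa I$. Let $\hat M$ be the empirical second moment. With probability $0.99$, we have $M/2\preceq\hat M\preceq2M$, every record has $\|\tilde x\|_M^2\le Cd$, and the empirical mean has error at most $\alpha/4$.

Start from $H=(8\kappa)^{-1/2}I$ and maintain $H\hat MH^T\preceq I$. Then $\|H\tilde x\|^2\le Cd$ on the sample, so clipping at that level has no effect. Use half of the budget for $O(\log\kappa)$ queries of the form $(H\tilde x)(H\tilde x)^T$. By a net argument, each gives a symmetric $E$ with $\|E-H\hat MH^T\|\le1/8$, except with probability $e^{-3d}$. There are at most $e^{2d}$ queries, so all of them succeed with high probability.

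After each query, replace $H$ by $(E+I/8)^{-1/2}H$. This preserves the invariant. It changes the least eigenvalue $\lambda$ of $H\hat MH^T$ to some $\lambda'$ with $1/\lambda'\le1+1/(4\lambda)$. At the end, $\lambda\ge1/3$.

Use the other half of the budget on the query $H\tilde x$, and multiply the answer by $H^{-1}$. With probability $0.99$, the result $(a,z)$ satisfies
$$\|a-z\mu\|_\Sigma^2+(z-1)^2=\|(a,z)-(\mu,1)\|_M^2\le\alpha^2/4 .$$
Hence $\hat\mu=a/z$ has error at most $\alpha$. ∎
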